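\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matG}{\mathbf{G}}
\newcommand{\matH}{\mathbf{H}}
\newcommand{\matS}{\mathbf{S}}
\newcommand{\matb}{\mathbf{b}}
\newcommand{\matg}{\mathbf{g}}
\newcommand{\vech}{\mathbf{h}}
\newcommand{\matw}{\mathbf{w}}
\newcommand{\maty}{\mathbf{y}}
\newcommand{\matz}{\mathbf{z}}
\newcommand{\xst}{\mathbf{x}_{\star}}
\newcommand{\xhat}{\widehat{\mathsf{x}}}
\newcommand{\itT}{\mathsf{T}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calD}{\mathcal{D}}
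\newcommand{\calN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{The Randomized Complexity of Minimizing a Convex Quadratic,\\ by Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{simchowitz2018} proved that a randomized algorithm needs $\Omega(\sqrt{\kappa})$ gradient queries to locate the minimizer of a convex quadratic with condition number $\kappa$ up to constant relative error, even if it need only succeed with probability $e^{-d^{c}}$ in dimension $d$. We give a short proof of this theorem. The hard instance is a Wishart matrix with an arbitrary nonzero linear term. One query lets the algorithm eliminate one variable, and what remains is a Wishart system with one variable fewer. The eliminated variable carries only an $O(1/\sqrt{\kappa})$ fraction of the squared norm of the solution, so the theorem follows by induction.

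The proof uses no polynomial approximation, no simulation by Krylov methods, and no information theory. It works for every $d \ge 16\kappa$, whereas the original proof reached polynomial dimension only under a conjecture. It also gives the $\Omega(\sqrt{\kappa}\log(1/\epsilon))$ lower bound and, as $d\to\infty$, the exact rate $(\sqrt{\kappa}-1)/(\sqrt{\kappa}+1)$.
\end{abstract}

\section{Introduction}
Consider minimizing $f_{\matA,\matb}(x) := \frac12 x^\top \matA x - \langle \matb,x\rangle$, where $\matA \succ 0$ has condition number at most $\kappa$ and can be accessed only through gradients of $f_{\matA,\matb}$. Write $\xst := \matA^{-1}\matb$ for the minimizer and $\xhat$ for the output of an algorithm. For deterministic methods in high dimension, the worst-case number of gradient queries has been known since \citet{nemirovski1983}:
\begin{itemize}
\item \textbf{With a bound on the condition number:} $\Theta(\sqrt{\kappa}\log(1/\epsilon))$ queries for $\|\xhat-\xst\| \le \epsilon\|\xst\|$.
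\item \textbf{Without one:} $\Theta(1/\sqrt{\epsilon})$ queries for $f_{\matA,\matb}(\xhat) - f_{\matA,\matb}(\xst) \le \epsilon\,\lambda_1(\matA)\|\xst\|^2$.
\end{itemize}
The classical lower bounds build the instance in response to the queries, so they do not apply to randomized methods. \citet{simchowitz2018} extended the first bound (for constant $\epsilon$) and the second to all randomized algorithms. His proof reduces from estimating a vector planted in a Wigner matrix. It relies on likelihood-ratio recursions, estimates of the Stieltjes transform, and the replica-symmetric formula. The simplest later proof of a lower bound of this kind that we know is due to \citet{shamir2026}. It couples an arbitrary algorithm with a block Krylov method and then applies approximation theory.

In this work, we prove Simchowitz's theorem by a direct induction on the number of queries, using two short computations with Gaussian vectors. Beyond elementary probability, the only result we import is the textbook bound on the extreme singular values of a Gaussian matrix. It serves only to check that $\cond(\matA)\le\kappa$.

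\subsection{Proof Ideas and Organization}
Take $\matA = \matG^\top\matG$, where $\matG$ is a $(d+p)\times d$ Gaussian matrix. Its condition number is of order $\kappa$ when $p$ is of order $d/\sqrt{\kappa}$. We use two properties of this matrix.
\begin{enumerate}
\item[(a)] \emph{A query leaves a problem of the same kind.} By symmetry the first query is $e_1$, which reveals the first column of $\matA$. Use this column to eliminate the first variable from $\matA x=\matb$. The other $d-1$ coordinates of $\xst$ then solve a system with a known right-hand side and an independent Wishart matrix with the same $p$.
\item[(b)] \emph{No fixed direction carries much of the solution.} For fixed $\matb$ and a fixed unit vector $v$, the overlap $\langle v,\xst\rangle^2/\|\xst\|^2$ is $O(p/d)$ with overwhelming probability. This holds even if $v$ is parallel to $\matb$.
\end{enumerate}
Applying (a) and (b) in turn shows that, after $\itT$ queries, a $(1-O(p/d))^{\itT+1}$ fraction of $\|\xst\|^2$ is still out of reach. The induction only ever examines the \emph{first} query of an algorithm, and that query is a fixed vector. This is why adaptivity needs no separate treatment.

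\textbf{Organization:} Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:roadmap} defines the hard distribution and derives the results from one proposition. Section~\ref{sec:induction} proves (a) and carries out the induction, and Section~\ref{sec:overlap} proves (b).

\subsection{Notation}
Bold letters refer to the instance and sans-serif letters to the algorithm. We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $\Proj_{v^\perp}$ for the projection onto the orthogonal complement of $v$. For $x\in\R^d$, we let $x' := (x_2,\dots,x_d)\in\R^{d-1}$. A positive definite $\matA\in\R^{d\times d}$ has eigenvalues $\lambda_1(\matA)\ge\dots\ge\lambda_d(\matA)$, and $\cond(\matA) := \lambda_1(\matA)/\lambda_d(\matA)$. A vector or matrix is \emph{standard Gaussian} if its entries are independent $\calN(0,1)$ variables.

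\section{Main Results}\label{sec:main}
We use the query model of \citet{simchowitz2018}.

\begin{defn}[Randomized Query Algorithm]
A \emph{randomized query algorithm} (RQA) $\Alg$ with $\itT\ge0$ queries is given $\matb\in\R^d$ and a random seed independent of the instance. For $i=1,\dots,\itT$, it chooses $\mathsf{v}^{(i)}\in\R^d$ and observes $\matA\mathsf{v}^{(i)}$ exactly. It then outputs $\xhat\in\R^d$. Each query, and the output, may be any measurable function of $\matb$, the seed, and the earlier responses.
\end{defn}

\begin{rem}
Since $\matb$ is known and $\nabla f_{\matA,\matb}(v) = \matA v-\matb$, these queries are equivalent to gradient queries.
\end{rem}

\begin{thm}[Main Theorem: Minimax Rate in Dimension $16\kappa$]\label{thm:main}
Let $\kappa\ge52$ and $d\ge16\kappa$. There is a distribution $\calD$ over positive definite $\matA\in\R^{d\times d}$ with $\cond(\matA)\le\kappa$ such that, for every $\matb\neq0$ and every RQA with $\itT<\sqrt{\kappa}/100$ queries,
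\begin{equation}\label{eq:main}
\Pr_{\matA\sim\calD,\Alg}\left[\|\xhat-\xst\|^2\le\frac{\|\xst\|^2}{1000}
\ \text{ or }\
f_{\matA,\matb}(\xhat)-f_{\matA,\matb}(\xst)\le\frac{\lambda_1(\matA)\|\xst\|^2}{1000\,\kappa}\right]\le e^{-\sqrt d}.
\end{equation}
More generally, every RQA with $\itT\le d/2-2$ queries satisfies
\begin{equation}\label{eq:rate}
\Pr_{\matA\sim\calD,\Alg}\left[\|\xhat-\xst\|^2<e^{-40(\itT+1)/\sqrt{\kappa}}\,\|\xst\|^2\right]\le e^{-d/\sqrt{\kappa}}.
\end{equation}
\end{thm}

\begin{rem}[Comparison with the original statement]
Inequality~\eqref{eq:main} is Theorem~2.1 of \citet{simchowitz2018}, with $c_1=1/100$, $c_2=1/1000$, $c_3=1/2$ and $d_0(\kappa)=d_1(\kappa)=\lceil16\kappa\rceil$. There, $d_1$ is shown to be polynomial only under a conjecture. One may take $\matb=e_1$, or draw $\matb$ uniformly from the unit sphere, independently of $\matA$. Taking $\kappa=10^4(\itT+1)^2$ gives the minimax lower bound $10^{-7}\lambda_1(\matA)\|\xst\|^2/(\itT+1)^2$ on the error in function value.
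\end{rem}

We have not optimized the constants above. If the dimension may grow, the same argument gives the exact rate.

\begin{thm}[Exact Rate in High Dimension]\label{thm:sharp}
Fix $\kappa>1$, $\itT\ge0$, $\eta>0$ and $0<\rho<q:=\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1}$. For all sufficiently large $d$, there is a distribution $\calD$ over positive definite $\matA\in\R^{d\times d}$ with $\cond(\matA)\le\kappa$ such that, for every $\matb\ne0$ and every RQA with $\itT$ queries,
\[
\Pr_{\matA\sim\calD,\Alg}\left[\|\xhat-\xst\|<\rho^{\itT+1}\|\xst\|\right]\le\eta .
\]
\end{thm}
For comparison, given an interval $[\alpha,\kappa\alpha]$ containing the spectrum, Chebyshev iteration attains $\|\xhat-\xst\|\le2q^{\itT+1}\|\xst\|$ with $\itT$ queries.

\subsection{Related Work}
\textbf{Lower Bounds via Krylov Simulation:} \citet{chewi2024} showed that block Krylov methods can simulate adaptive algorithms on rotationally invariant instances. Building on this, \citet{derezinski2026} proved that randomized algorithms need $\Omega(\kappa\log(1/\epsilon))$ queries for general linear systems and $\Omega(\sqrt{\kappa}\log(1/\epsilon))$ for positive definite ones. The dependence on $\epsilon$ implied by~\eqref{eq:rate} is therefore not new.

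\citet{shamir2026} gave a much shorter proof along these lines. It obtains a hard spectrum from the extremal property of Chebyshev polynomials and a characterization of best uniform approximation. It then follows the conditional law of a Haar rotation through the interaction, in order to construct independent Gaussian vectors whose block Krylov space contains the rotated queries. Finally, it applies concentration in each eigenspace. Our proof needs no designed spectrum, no coupling, and no eigenspace decomposition. The theorems of Derezi\'nski et al.\ and of Shamir are stated for the residual $\|\matA\xhat-\matb\|$ and constant success probability. They also cover indefinite systems, and Shamir's allows a stronger oracle; we do not treat these extensions.

\textbf{Lower Bounds via Wishart Matrices:} The idea that queries to a Wishart matrix leave behind a smaller, independent Wishart matrix is due to \citet[Lemma~3.4]{braverman2020}, whose work is the closest to ours in technique. Rectangular versions appear in \citet{amsel2024} and \citet{wu2026}. Braverman et al.\ use a square Gaussian factor and show that the least eigenvalue is hard to estimate. They pass to linear systems by shift-and-invert, which gives $\sqrt{\kappa}/\mathrm{polylog}(\kappa)$ queries at constant success probability. Our contribution is to apply the self-reduction to the \emph{solution of the linear system}, for a rectangular factor, and to pair it with property~(b). This removes both the eigenvalue problem and the logarithmic losses.

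\textbf{Classical Facts about Wishart Matrices:} The distributional identities behind our two lemmas are old, and we prove them for completeness. Lemma~\ref{lem:schur} is one step of the Bartlett decomposition \citep[see][Chapter~3]{muirhead1982}. Lemma~\ref{lem:overlap} rests on the multivariate $t$ law of regression coefficients under a Gaussian design \citep{kshirsagar1961}. The resulting Beta law for the angle between $\matb$ and $\matA^{-1}\matb$ is known, in the complex case, from \citet{reed1974}. The convergence of one particular algorithm, conjugate gradient, on rectangular Wishart systems was determined by \citet{deift2021}.

\section{Proof Roadmap}\label{sec:roadmap}
For integers $d\ge1$ and $p\ge0$, let $\calW_p(d)$ denote the law of $\matG^\top\matG$, where $\matG\in\R^{(d+p)\times d}$ is standard Gaussian. A matrix $\matA\sim\calW_p(d)$ is almost surely positive definite. It is also \emph{rotation invariant}: $O\matA O^\top\sim\calW_p(d)$ for every fixed orthogonal $O$.

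Given $p$ and $\theta\in(0,1)$, define for $m\ge3$
\[
\delta_m:=\Pr\left[\frac{X}{X+Y}<\theta\right],\qquad\text{where } X\sim\chi^2_{m-2}\text{ and }Y\sim\chi^2_{p+3}\text{ are independent.}
\]
Both theorems follow from the next proposition, which we prove in Section~\ref{sec:induction}.

\begin{prop}\label{prop:core}
Let $p\ge 0$, $\theta\in(0,1)$, $\itT\ge0$ and $d\ge\itT+3$. For every $\matb\in\R^d$ and every RQA with $\itT$ queries,
\[
\Pr_{\matA\sim\calW_p(d),\Alg}\left[\|\xhat-\xst\|^2<\theta^{\itT+1}\|\xst\|^2\right]\le\sum_{m=d-\itT}^{d}\delta_m .
\]
\end{prop}

To control the condition number we use the following standard bound.

\begin{fact}[{\citealp[Theorem~II.13]{davidson2001}}]\label{fact:sv}
Let $\matG\in\R^{n\times d}$ be standard Gaussian, with $n\ge d$, and let $t>0$. With probability at least $1-2e^{-t^2/2}$, every singular value of $\matG$ lies in $[\sqrt n-\sqrt d-t,\ \sqrt n+\sqrt d+t]$.
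\end{fact}

Put $n:=d+p$, and suppose that $p$ is chosen so that
\begin{equation}\label{eq:cond}
r:=\sqrt n-\sqrt d-2>0\qquad\text{and}\qquad\frac{\sqrt n+\sqrt d+2}{r}\le\sqrt{\kappa}.
\end{equation}
By Fact~\ref{fact:sv} with $t=2$, the event $\{\cond(\matA)\le\kappa\}$ then has probability at least $1-2e^{-2}>\frac12$ under $\calW_p(d)$. Our hard distribution $\calD$ is $\calW_p(d)$ conditioned on this event, a device also used by \citet{simchowitz2018}. The conditioning at most doubles probabilities, so Proposition~\ref{prop:core} gives
\begin{equation}\label{eq:conditioned}
\Pr_{\matA\sim\calD,\Alg}\left[\|\xhat-\xst\|^2<\theta^{\itT+1}\|\xst\|^2\right]\le2\sum_{m=d-\itT}^{d}\delta_m .
\end{equation}
It remains to choose $p$ and $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $k:=\sqrt{\kappa}$, so that $k>7$ and $\sqrt d/k\ge4$. Take $p:=\lceil8d/k\rceil$ and $\theta:=e^{-40/k}$.

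We first check~\eqref{eq:cond}. Since $(1+3/k)^2\le1+8/k$, we have $\sqrt n-\sqrt d\ge3\sqrt d/k$, and hence $r\ge\frac52\sqrt d/k$. Therefore
\[
\frac{\sqrt n+\sqrt d+2}{r}=1+\frac{2\sqrt d+4}{r}\le1+\frac25(2k+1)\le k .
\]

Next we bound $\delta_m$. By Markov's inequality, the $\chi^2$ moment generating function, and the inequality $\frac12(1+\theta^{-1})\ge\theta^{-1/2}$,
\[
\delta_m\le\Exp\exp\left(\frac{Y-(\theta^{-1}-1)X}{4}\right)
=2^{\frac{p+3}{2}}\left(\frac{1+\theta^{-1}}{2}\right)^{-\frac{m-2}{2}}
\le2^{\frac{p+3}{2}}\,\theta^{\frac{m-2}{4}}.
\]
Here $p+3\le 8d/k+4\le9d/k$. If $\itT\le d/2-2$, then every $m$ in~\eqref{eq:conditioned} has $m-2\ge d/2$, and so $\delta_m\le\exp\left((\frac92\ln2-5)\,d/k\right)\le e^{-3d/(2k)}$. The right side of~\eqref{eq:conditioned} is thus at most $d\,e^{-3d/(2k)}\le e^{-d/k}$, because $\ln d\le\sqrt d\le d/(4k)$. This proves~\eqref{eq:rate}.

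Finally, let $\itT<k/100$. Then $\itT\le d/2-2$ and $40(\itT+1)/k<0.4+40/\sqrt{52}<6$. Since
\[
f_{\matA,\matb}(\xhat)-f_{\matA,\matb}(\xst)=\tfrac12(\xhat-\xst)^\top\matA(\xhat-\xst)\ge\frac{\lambda_1(\matA)}{2\kappa}\|\xhat-\xst\|^2,
\]
either event in~\eqref{eq:main} implies $\|\xhat-\xst\|^2\le\frac1{500}\|\xst\|^2<e^{-6}\|\xst\|^2$. By~\eqref{eq:rate}, this has probability at most $e^{-d/k}\le e^{-\sqrt d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\gamma\in(\rho,q)$, take $p:=\lceil d/\gamma^2\rceil-d$ and $\theta:=\rho^2$, and let $d\to\infty$. Then $r\to\infty$, and the ratio in~\eqref{eq:cond} tends to $\frac{1+\gamma}{1-\gamma}<\frac{1+q}{1-q}=\sqrt{\kappa}$. So~\eqref{eq:cond} holds for large $d$. For each of the $\itT+1$ terms in~\eqref{eq:conditioned}, the law of large numbers gives $X/(X+Y)\to\gamma^2>\theta$ in probability. Hence the right side of~\eqref{eq:conditioned}, which depends on neither $\matb$ nor $\Alg$, tends to zero.
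\end{proof}

\section{Reduction to a Smaller System: Proof of Proposition~\ref{prop:core}}\label{sec:induction}
We need the two properties described in the introduction. The first says that one step of Gaussian elimination preserves the Wishart law.

\begin{lem}[Elimination]\label{lem:schur}
Let $d\ge2$ and $\matA\sim\calW_p(d)$. Define $a\in\R$, $\matw\in\R^{d-1}$ and the Schur complement $\matS$ by
\begin{equation}\label{eq:block}
\matA=\begin{pmatrix}a&\matw^\top\\ \matw&\matS+\matw\matw^\top/a\end{pmatrix}.
\end{equation}
Then $\matS\sim\calW_p(d-1)$, and $\matS$ is independent of $(a,\matw)$.
\end{lem}
\begin{proof}
Write $\matA=\matG^\top\matG$ and $\matG=[\,\matg\ \ \matH\,]$, where $\matg$ is the first column. Condition on $\matg$, and let the columns of $Q$ be an orthonormal basis of $\matg^\perp$. Then
\[
a=\|\matg\|^2,\qquad\matw=\matH^\top\matg,\qquad
\matS=\matH^\top\Big(I-\frac{\matg\matg^\top}{\|\matg\|^2}\Big)\matH=(Q^\top\matH)^\top(Q^\top\matH).
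\]
The matrix $Q^\top\matH$ is standard Gaussian of size $(d-1+p)\times(d-1)$. It is independent of $\matH^\top\matg$ because $Q^\top\matg=0$. So the law of $\matS$ given $(\matg,\matw)$ is $\calW_p(d-1)$.
\end{proof}

The second property involves no algorithm. We prove it in Section~\ref{sec:overlap}.

\begin{lem}[Overlap with a Fixed Direction]\label{lem:overlap}
Let $d\ge3$ and $\matA\sim\calW_p(d)$. For every fixed $\matb\in\R^d$ and every fixed unit vector $v$, the solution $\xst=\matA^{-1}\matb$ satisfies
\[
\Pr\left[\|\Proj_{v^\perp}\xst\|^2<\theta\|\xst\|^2\right]\le\delta_d .
\]
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Fix $p$ and $\theta$. We induct on $\itT$, proving the claim for all $d\ge \itT+3$ and all $\matb$ at once. By conditioning on the seed, we may take $\Alg$ to be deterministic.

If $\itT=0$, then $\xhat$ is a fixed vector, hence a multiple of a fixed unit vector $v$. Thus $\|\xhat-\xst\|\ge\|\Proj_{v^\perp}\xst\|$, and Lemma~\ref{lem:overlap} gives the claim.

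Let $\itT\ge1$. The first query is a multiple of a fixed unit vector, and $\Alg$ loses nothing by querying that unit vector instead. By rotation invariance we may change coordinates so that this vector is $e_1$. The response is then the column $(a,\matw)$ in~\eqref{eq:block}. Subtracting $\matw/a$ times the first equation of $\matA\xst=\matb$ from the remaining equations gives
\begin{equation}\label{eq:reduced}
\matS\,\xst'=\matb'-(\matb_1/a)\,\matw .
\end{equation}

Now condition on $(a,\matw)$. The right side of~\eqref{eq:reduced} is then a fixed vector, and $\matS\sim\calW_p(d-1)$ by Lemma~\ref{lem:schur}. By~\eqref{eq:block}, any later response $\matA v$ can be computed from the single product $\matS v'$. So the rest of $\Alg$, with output $\xhat'$, is an algorithm with $\itT-1$ queries for the system~\eqref{eq:reduced}. Applying the induction hypothesis and averaging over $(a,\matw)$, we get
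\[
\Pr\left[\|\xhat'-\xst'\|^2<\theta^{\itT}\|\xst'\|^2\right]\le\sum_{m=d-\itT}^{d-1}\delta_m .
\]
Lemma~\ref{lem:overlap}, applied to the original system with $v=e_1$, gives $\Pr[\|\xst'\|^2<\theta\|\xst\|^2]\le\delta_d$. Outside these two events,
\[
\|\xhat-\xst\|^2\ \ge\ \|\xhat'-\xst'\|^2\ \ge\ \theta^{\itT}\|\xst'\|^2\ \ge\ \theta^{\itT+1}\|\xst\|^2 .
\]
A union bound completes the induction.
\end{proof}

\section{Upper Bound on the Overlap: Proof of Lemma~\ref{lem:overlap}}\label{sec:overlap}
If $\matb=0$, the event in the lemma is empty. Otherwise, by scaling and rotation invariance, we may assume that $\matb=e_1$ and $v\in\mathrm{span}(e_1,e_2)$. Write $\xst=(x_1,\dots,x_d)$. Then $x_1=e_1^\top\matA^{-1}e_1>0$, and we set $\maty:=\xst'/x_1$. We claim that
\begin{equation}\label{eq:law}
\maty\ \text{ has the same law as }\ \matz/s,
\end{equation}
where $\matz\in\R^{d-1}$ is standard Gaussian and $s>0$ is independent of $\matz$, with $s^2\sim\chi^2_{p+2}$.

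We begin with the first coordinate. Write $\matA=\matG^\top\matG$, let $\matg_1,\dots,\matg_d\in\R^{d+p}$ be the columns of $\matG$, and let $\vech$ be the component of $\matg_2$ orthogonal to $\matg_3,\dots,\matg_d$. The equation $\matG^\top\matG\xst=e_1$ shows that $\matG\xst$ is orthogonal to $\matg_2,\dots,\matg_d$, and hence to $\vech$. That is,
\[
0=\langle\vech,\matG\xst\rangle=x_1\langle\vech,\matg_1\rangle+x_2\|\vech\|^2,
\qquad\text{so}\qquad
\maty_1=\frac{x_2}{x_1}=\frac{-\langle\vech/\|\vech\|,\,\matg_1\rangle}{\|\vech\|}.
\]
The vector $\vech$ is the projection of $\matg_2$ onto an independent subspace of dimension $(d+p)-(d-2)$, so $\|\vech\|^2\sim\chi^2_{p+2}$. Since $\matg_1$ is independent of $\vech$, the last numerator is $\calN(0,1)$ and independent of $\vech$. Thus $\maty_1$ has the law of $\matz_1/s$.

Conjugating $\matA$ by an orthogonal matrix that fixes $e_1$ preserves its law, so the law of $\maty$ is invariant under orthogonal maps of $\R^{d-1}$. The same is true of $\matz/s$. Such a law is determined by its first coordinate, since its characteristic function satisfies $\Exp\,e^{i\langle u,\maty\rangle}=\Exp\,e^{i\|u\|\maty_1}$. This proves~\eqref{eq:law}.

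As $\xst=x_1(1,\maty)$, it follows that $\xst/\|\xst\|$ has the law of $(s,\matz)/\|(s,\matz)\|$. Since $e_3,\dots,e_d$ are orthogonal to $v$,
\[
\frac{\|\Proj_{v^\perp}\xst\|^2}{\|\xst\|^2}\ \ge\ \frac{x_3^2+\dots+x_d^2}{\|\xst\|^2}\ \overset{\mathrm{law}}{=}\ \frac{X}{X+Y},
\]
where $X:=\matz_2^2+\dots+\matz_{d-1}^2\sim\chi^2_{d-2}$ and $Y:=s^2+\matz_1^2\sim\chi^2_{p+3}$ are independent. The lemma follows from the definition of $\delta_d$. \qed

\begin{thebibliography}{99}

\bibitem[Amsel et~al.(2024)]{amsel2024}
N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, and C.~Musco.
Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

\bibitem[Braverman et~al.(2020)]{braverman2020}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth.
The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020. arXiv:1911.02212.

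\bibitem[Chewi et~al.(2024)]{chewi2024}
S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan.
Query lower bounds for log-concave sampling. \emph{Journal of the ACM}, 71(4):29:1--29:42, 2024.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

\bibitem[Deift and Trogdon(2021)]{deift2021}
P.~Deift and T.~Trogdon.
The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. \emph{Quarterly of Applied Mathematics}, 79:125--161, 2021.

\bibitem[Derezi\'nski et~al.(2026)]{derezinski2026}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer.
The matrix-vector complexity of $Ax=b$. In \emph{Conference on Learning Theory}, 2026. arXiv:2602.04842.

\bibitem[Kshirsagar(1961)]{kshirsagar1961}
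A.~M. Kshirsagar.
Some extensions of the multivariate $t$-distribution and the multivariate generalization of the distribution of the regression coefficient. \emph{Proceedings of the Cambridge Philosophical Society}, 57:80--85, 1961.

\bibitem[Muirhead(1982)]{muirhead1982}
R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Reed et~al.(1974)]{reed1974}
I.~S. Reed, J.~D. Mallett, and L.~E. Brennan.
Rapid convergence rate in adaptive arrays. \emph{IEEE Transactions on Aerospace and Electronic Systems}, 10(6):853--863, 1974.

\bibitem[Shamir(2026)]{shamir2026}
O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

\bibitem[Simchowitz(2018)]{simchowitz2018}
M.~Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.

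\bibitem[Wu et~al.(2026)]{wu2026}
W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin.
Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

\end{thebibliography}
\end{document}
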